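# THE PRICE OF NOT KNOWING THE BEST KNOTS AND DESIGN FOR LEAST SQUARES SPLINES

Claude

*Autonomous unpublished manuscript*

Let $R_n(g)$ be the smallest integrated mean square error (IMSE) of a $d$th order least squares spline based on $n$ observations, when both the knots and the design may be fitted to the response function $g$. We ask how nearly $R_n(g)$ can be attained when $g$ is unknown and the observation points are chosen sequentially. The errors are normal with known variance $\sigma^2$, $|g|\le\sigma$, and $g^{(d)}$ is a measure with at most $s$ changes of sign. For fixed $d$ and $s$, the minimax ratio of the risk to $R_n(g)$ is (i) bounded if $s<d$ and (ii) of exact order $(\log n)^{1/2}$ if $s\ge d$. In the second case the loss is an additive term of order $\sigma^2(\log n)^{1/2}/n$. For designs fixed in advance the ratio grows at least as a power of $n$. We also show that, up to a constant, $R_n(g)$ is a local minimax lower bound at each such $g$.

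*AMS subject classifications.* Primary 62L05, 62K05, 62G08; secondary 41A15.

*Key words and phrases.* Sequential design, least squares splines, oracle inequality, changes of sign, B-splines.

## 1. Introduction.

A response function $g$ on $[0,1]$ is observed with error at $n$ points,
$$y_t=g(x_t)+\varepsilon_t,\qquad t=1,\dots,n.$$
Throughout, the $\varepsilon_t$ are independent and normal, with mean zero and known variance $\sigma^2$. A *procedure* consists of a rule, possibly randomized, for choosing each $x_t$ from the earlier observations, together with an estimate $\hat g$. Its *risk* is $E\|\hat g-g\|^2$, where the norm is that of $L_2[0,1]$.

Agarwal and Studden (1980) studied the least squares fit from the space $S_k^d$ of splines of order $d$ with $k$ simple knots. Let $N$ be the vector of normalized B-splines and let the design $\mu$ be a probability measure. Put $M(\mu)=\int NN'\,d\mu$ and $M_0=\int NN'\,dx$. Then
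$$\mathrm{IMSE}=\frac{\sigma^2}{n}\operatorname{tr}M^{-1}(\mu)M_0+\Big\|g-N'M^{-1}(\mu)\int Ng\,d\mu\Big\|^2. \tag{1.1}$$
For $g\in C^d$, and for knots and designs generated by continuous densities, they found the asymptotic form of (1.1) and minimized it. The best knot density is proportional to $|g^{(d)}|^{4/(4d+1)}$, and the best design density is proportional to its square root. The minimum is a constant multiple of
$$(\sigma^2/n)^{2d/(2d+1)}\Big(\int|g^{(d)}|^{2/(4d+1)}dx\Big)^{(4d+1)/(2d+1)}. \tag{1.2}$$
Since these densities depend on $g$, they proposed to alternate between estimating $g^{(d)}$ and placing the knots and further observations. They tried this on a curve with two peaks, but gave no bound on the risk.

We ask how much any such scheme must lose by not knowing $g$. Let the *oracle risk* $R_n(g)$ be the infimum of (1.1) over all $k$, all knots and all designs with $M(\mu)$ nonsingular. Let $G(d,s)$ be the class of bounded functions whose $d$th derivative is a measure with at most $s$ changes of sign. Define the *price*
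$$\rho_n(d,s)=\inf_{\text{procedures}}\ \sup_{g\in G(d,s),\ |g|\le\sigma}\ \frac{E\|\hat g-g\|^2}{R_n(g)}. \tag{1.3}$$
The supremum matters here. A narrow feature must be found before the design can be concentrated on it, and this difficulty disappears if $g$ is held fixed as $n\to\infty$. Our main result is that, for fixed $d\ge1$ and $s\ge0$,
$$\rho_n(d,s)\asymp\begin{cases}1,&s<d,\\ (\log n)^{1/2},&s\ge d.\end{cases} \tag{1.4}$$
The first case includes monotone functions for $d=1$, and continuous convex or S-shaped functions for $d=2$. The second case begins exactly where the class first contains a peak of compact support. The square root arises because a peak can spread its energy over about $\log n$ scales, and a sequential experiment can pool the evidence from all of them.

Sequential designs for curve estimation were also proposed by Faraway (1990). Castro, Willett and Nowak (2005) showed that they do not improve minimax rates over Hölder balls, but do for piecewise constant functions. Bull (2013) obtained improved local rates, sharp up to logarithms, under a condition which makes fine features visible at coarser scales. The closest results known to us are the function-specific bounds of Simchowitz, Jamieson, Suchow and Griffiths (2018), for convex functions in the supremum norm, and of Gaillard, Gerchinovitz and de Montbrun (2023), for monotone functions observed without error. In both papers the upper and lower bounds differ by logarithmic factors. For a fixed design, Shen, Han and Han (2022) found a transition from $\log\log n$ to $\log n$ in the risk for free knot splines as the number of pieces grows. We know of no earlier determination of (1.3).

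Section 2 reduces $R_n(g)$ to a problem about partitions. Section 3 contains the main theorems and the procedures. Section 4 gives lower bounds in the neighborhood of a given $g$ and for fixed designs, and Section 5 gives an example. All proofs are in Section 6.

Several of our tools come from elsewhere. Subdivision by a local error indicator goes back to Birman and Solomyak (1967). Charging an interval a power of its length is the idea of Cohen, DeVore and Hochmuth (2000). Our search repeatedly discards territory, like the distilled sensing of Haupt, Castro and Nowak (2011), and ends with a pruning step like that of Donoho (1997). The lower bounds adapt the second moment method (see Ingster and Suslina (2003)) and the sequential form of Assouad's lemma used by Arias-Castro, Candès and Davenport (2013).

## 2. Splines, partitions and cells.

A bounded function $g$ belongs to $G(d,s)$ if its $d$th distributional derivative $\nu$ is a locally finite measure on $(0,1)$, and $(0,1)$ can be cut into at most $s+1$ intervals on each of which $\nu\ge0$ or $\nu\le0$. We write $Z$ for the set of cut points and $H=\sup|g|$. On $(0,1)$ we take $g$ continuous if $d\ge2$ and right continuous if $d=1$. The letters $c,C$ denote positive constants depending at most on $d$ and $s$.

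The B-spline with knots $t_0<\dots<t_d$ is
$$N(x)=(t_d-t_0)[t_0,\dots,t_d](\cdot-x)_+^{d-1}.$$
We use the following facts.

(a) $0\le N\le1$, $N$ vanishes outside $[t_0,t_d)$, and $\int N=(t_d-t_0)/d$. The B-splines of $S_k^d$ sum to one.

(b) $N^{(d)}$ consists of the atoms $(-1)^d(d-1)!\,(t_d-t_0)/\prod_{l\ne j}(t_j-t_l)$ at the points $t_j$.

(c) For $d\ge2$, $[t_0,\dots,t_d]g=\int N\,d\nu/\{(d-1)!(t_d-t_0)\}$. For consecutive B-splines $N_i$, the sequence $\int N_i\,d\nu$ has no more changes of sign than $\nu$. This is the variation diminishing property; see Karlin (1968, Chapters 5 and 10).

(d) $M_0\ge c\operatorname{diag}(t_{i+d}-t_i)$ for every knot sequence $\{t_i\}$ (de Boor (1973)).

For a family $P$ of intervals put $\Psi(P)=\sum_{I\in P}|I|^{1/2}$. If $P$ is a finite partition of $[0,1]$, let $g_P$ be the $L_2$ projection of $g$ on the piecewise polynomials of degree less than $d$. Define
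$$K_n(g)=\inf_P\{\|g-g_P\|^2+\sigma^2\Psi(P)^2/n\}.$$

**LEMMA 2.1.** *For bounded Borel $g$, $\ cK_n(g)\le R_n(g)\le dK_n(g)$. In particular $R_n(g)\ge c\sigma^2/n$.*

Thus, when the design is free, a partition costs $\Psi(P)^2$ rather than its number of intervals.

A *cell* of level $l\ge0$ is an interval $J=[i2^{-l},(i+1)2^{-l})\subset[0,1)$. Its two halves are its children. A *tree* is a family of cells containing the parent of each of its members. Let $J+j$ be the translate of $J$ by $j|J|$. The *window* $J^*$ is the union of the $J+j$ with $|j|\le2d$. We call $J$ *interior* if the closure of $J^*$ lies in $(0,1)$. If $I\subset J$, then $I^*\subset J^*$.

For interior $J$, let $p_J$ be the polynomial of degree less than $d$ having the same averages as $g$ over $J,J+1,\dots,J+d-1$. Let $r_J$ be the vector of averages of $g-p_J$ over the $4d+1$ cells of the window, and put
$$b_J=b_J(g)=|J|^{1/2}r_J.$$
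This is linear in $g$, and it vanishes if $g$ is a polynomial of degree less than $d$ on $J^*$.

## 3. The price of a sequential design.

**THEOREM 3.1.** *There are two procedures, depending only on $d$, $n$ and $\sigma$, with the following properties. Let $n\ge2$, $g\in G(d,s)$ and $H\le\sigma n^{1/5}$.*

(A) *If $s<d$, the first procedure satisfies $E\|\hat g-g\|^2\le CR_n(g)$.*

(B) *For every $s$, the second satisfies*
$$E\|\hat g-g\|^2\le C\Big\{R_n(g)+\frac{H^2+\sigma^2(\log n)^{1/2}}{n}\Big\}.$$

Neither extra term in (B) can be reduced once $s\ge d$.

**THEOREM 3.2.** *Let $n\ge2$ and $H_0\ge\sigma$. For every procedure there is a $g\in G(d,d)$ with $|g|\le H_0$ and $R_n(g)\le C\sigma^2/n$ such that*
$$E\|\hat g-g\|^2\ge c\,\frac{H_0^2+\sigma^2(\log n)^{1/2}}{n}.$$

These theorems and Lemma 2.1 give (1.4). The bound $\rho_n\ge c$ for $s<d$ follows by comparing the constant functions $0$ and $\sigma n^{-1/2}$.

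We now describe the procedures, taking $\sigma=1$. The thresholds $\tau_0,\tau_1,\tau_2$ are large constants depending only on $d$. For $n$ below a bound depending on $d$ we put $\hat g=0$, which satisfies Theorem 3.1 after enlarging $C$.

*The refinement.* A finite tree $F$ is given. Let $m$ be a power of two and $n_J=\lceil m|J|^{1/2}\rceil$. A *run of intensity $m$* starts by visiting $[0,1)$. To *split* a cell is to visit both of its children. A visited cell $J$ is treated by the first rule that applies.

1. If $|J|=m^{-2}$, observe its midpoint once. Then $J$ is a leaf, and the estimate on $J$ is the observed value.
2. If $J$ is not interior, or if $J\in F$, split $J$.
3. Otherwise *test* $J$. Divide each cell of its window into $n_J$ equal parts and observe their midpoints afresh. Form $\hat p_J$ and $\hat r_J$ by using sample means in place of averages. If $|\hat r_J|>\tau_0n_J^{-1/2}$, split $J$. If not, $J$ is a leaf with estimate $\hat p_J$.

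A run uses between $m$ and $Cm^2$ observations. Hence there is a power of two $m_0\ge cn^{1/2}$ for which it never uses more than $n/2$. Perform runs of intensities $m_0,2m_0,4m_0,\dots$, and stop when the next batch of observations would bring the total above $n/2$. The estimate $\hat g$ is that of the last completed run.

The first procedure is the refinement with $F$ empty. The second spends up to $n/2$ observations on choosing $F$, as follows.

*The search.* Call two cells of level $l$ *near* if their distance is at most $(4d+1)2^{-l}$. Let $Q^\circ$ be the union of the cells $Q+j$ with $|j|\le6d+2$. It contains the windows of all interior cells near $Q$. Let $L$ be the largest integer with $4(12d+5)2^L\le n/2$. The *grid* consists of the midpoints of the cells of level $L$, and $g_L$ is the step function on these cells which agrees with $g$ on the grid.

For $Q$ of level at most $L$, let $\theta_Q$ list the vectors $2^{L/2}b_J(g_L)$ for the interior cells $J$ near $Q$. Averaging $2^q$ observations at each grid point of $Q^\circ$ gives an estimate
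$$\hat\theta_Q^{\,q}=\theta_Q+2^{-q/2}z_Q^q,$$
where $z_Q^q$ is centered normal and $\kappa_Q=E|z_Q^q|^2$ is known.

Put $l_0=\lceil8\log_2L\rceil$ and $\bar q=\lceil2\log_2L\rceil$. Let $A_0$ consist of all cells of levels $l_0,\dots,L$. At stage $q=0,\dots,\bar q$, take $2^q$ new observations at each grid point of $\bigcup_{Q\in A_q}Q^\circ$. For $q<\bar q$, *flag* $Q\in A_q$ if
$$\sum_{Q'\in A_q,\ Q'\supset Q}\big(2^q|\hat\theta_{Q'}^{\,q}|^2-\kappa_{Q'}\big)>\tau_1L^{1/2}, \tag{3.1}$$
where the sum includes $Q$ itself. Let $A_{q+1}$ consist of the flagged cells and their subcells of level at most $L$.

Write $|A_q|$ for the length of the union of $A_q$. Stage $q$ uses at most $(12d+5)2^{L+q}|A_q|$ observations. We *abandon* the stages before stage $q$ if $\sum_{i\le q}2^i|A_i|>4$, so that at most $n/2$ observations are used.

For $Q$ of level $l\le L$, let $\hat e_Q$ be the larger of the available values of
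$$\big(|\hat\theta_Q^{\,q}|^2-2^{-q}\tau_2(l+1)\big)_+,\qquad q\in\{0,\bar q\}.$$
The value for $q=0$ is always available. The value for $q=\bar q$ is available if that stage was performed and $Q\in A_{\bar q}$. Among the trees of cells of level at most $L$, choose $S$ to minimize
$$\Psi(S)^2+\sum_{Q\notin S}\hat e_Q. \tag{3.2}$$
Finally, $F$ is the tree of all cells near a member of $S$.

**REMARK 3.1.** The estimates are piecewise polynomials. Replacing each breakpoint by $d$ close simple knots turns them into members of some $S_k^d$, with an arbitrarily small change in $L_2$. An integrating density bounded away from zero and infinity changes only the constants.

**REMARK 3.2.** We have not determined the best constants or their dependence on $s$, and we have not treated unknown $\sigma$. The theorems do not assert that the particular iteration of Agarwal and Studden attains these bounds.

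## 4. Local bounds and fixed designs.

A bound in terms of $R_n(g)$ would be of little interest if other methods could do much better than the best spline. The next theorem shows that they cannot do so throughout a small neighborhood of any $g$ in our classes.

**THEOREM 4.1.** *Let $g\in G(d,s)$. Let $U_n(g)$ be the set of $\tilde g\in G(d,s)$ with $\|\tilde g-g\|^2\le R_n(g)$ and $|\tilde g|\le2H+\sigma$. Every procedure, even one constructed with knowledge of $g$, satisfies*
$$\sup_{\tilde g\in U_n(g)}E_{\tilde g}\|\hat g-\tilde g\|^2\ge cR_n(g).$$

**REMARK 4.1.** By Lemma 2.1, $R_n(\tilde g)\le CR_n(g)$ on $U_n(g)$. Suppose that $2H+\sigma\le\sigma n^{1/5}$. Then Theorem 3.1 shows that the minimax risk over $U_n(g)$ has exact order $R_n(g)$ if $s<d$. The same holds for any $s$ if $nR_n(g)\ge H^2+\sigma^2(\log n)^{1/2}$.

**THEOREM 4.2.** *If the infimum in (1.3) is restricted to procedures whose points $x_t$ are fixed in advance, then for every $s\ge0$ the price is at least $c\,n^{2d/\{(2d+1)(4d-1)\}}$.*

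## 5. An example.

Let $B(v)=\{4v(1-v)\}_+^d$ and $[a,a+w]\subset(0,1)$. Consider the front and the peak
$$g_1(x)=\sigma\int_0^{(x-a)/w}B(v)\,dv,\qquad g_2(x)=\sigma B\Big(\frac{x-a}{w}\Big).$$
By Rolle's theorem, $B^{(j)}$ has exactly $j$ zeros in $(0,1)$ for $j\le d$. Hence $g_1\in G(d,d-1)$ and $g_2\in G(d,d)$.

Divide $[a,a+w]$ into $k$ equal parts. For both functions this gives
$$K_n\le C\sigma^2\{wk^{-2d}+(1+kw)/n\}.$$
With $k=\lceil n^{1/(2d+1)}\rceil$, Theorem 3.1 bounds the risks of the first procedure for $g_1$ and of the second for $g_2$ by
$$C\sigma^2\Big\{wn^{-2d/(2d+1)}+\frac1n\Big\}\qquad\text{and}\qquad C\sigma^2\Big\{wn^{-2d/(2d+1)}+\frac{(\log n)^{1/2}}n\Big\}.$$
These bounds are uniform in $a$ and $w$, neither of which is known to the procedures. Under the uniform design the same partitions have variance $d(k+2)\sigma^2/n$, and the factor $w$ in the leading term becomes $w^{1/(2d+1)}$.

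The two-peaked curve of Agarwal and Studden is a rational function, so it lies in some $G(d,s)$ for each $d$. For large $n$ the second procedure therefore attains (1.2) for that curve, up to a factor depending only on $d$ and $s$.

## 6. Proofs of theorems.

We take $\sigma=1$ throughout, and write $K_n=K_n(g)$ and $\lambda=(nK_n)^{1/2}\ge1$.

**PROOF OF LEMMA 2.1.** Let $P$ be the partition defined by the knots. The bias term in (1.1) is at least $\|g-g_P\|^2$. We have $(M^{-1}(\mu))_{ii}\ge1/M(\mu)_{ii}\ge1/\int N_i\,d\mu$. Hence (d), the Schwarz inequality and $\sum N_i=1$ give
$$\operatorname{tr}M^{-1}(\mu)M_0\ge c\sum_i\frac{t_{i+d}-t_i}{\int N_i\,d\mu}\ge c\Big(\sum_i(t_{i+d}-t_i)^{1/2}\Big)^2\ge c\Psi(P)^2.$$

Conversely, given $P$, let $\mu$ spread the mass $|I|^{1/2}/\Psi(P)$ uniformly over each $I\in P$. For piecewise polynomials on $P$, the expression (1.1) equals $d\Psi(P)^2/n+\|g-g_P\|^2$. Now let $d$ simple knots converge to each interior breakpoint. The B-splines converge boundedly and almost everywhere to a basis of the piecewise polynomials, so (1.1) converges to this value. □

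**PROOF OF THEOREM 3.1.** If $s\ge d$, call a cell $J$ *singular* if it is interior and $\operatorname{dist}(J,Z)\le(4d+1)|J|$. If $s<d$, no cell is called singular. There are at most $C$ singular cells of each level. Put
$$D(F)=\sum_{J\text{ singular},\ J\notin F}|b_J|^2.$$
In view of Lemma 2.1, part (A) follows from the first of the next two lemmas, and part (B) from the two together.

**LEMMA 6.1.** *Given $F$, the risk of the refinement is at most $C\{K_n+\Psi(F)^2/n+D(F)\}$.*

**LEMMA 6.2.** *The search satisfies $E\{\Psi(F)^2+nD(F)\}\le C(\lambda^2+H^2+L^{1/2})$.*

Their proofs need some deterministic estimates. For a partition $P$, let $T(P)$ be the tree of cells $J$ at distance at most $(6d+2)|J|$ from a breakpoint, where $0$ and $1$ count as breakpoints. If $J\notin T(P)$, then $J$ is interior and $J^\circ$ lies in one interval of $P$. Let $v_J$ be the total variation of $g$ on $J^*\cap(0,1)$.

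**LEMMA 6.3.** (i) *The cells of level $l$ in $T(P)$ have total length at most $C2^{-l/2}\Psi(P)$, and $\Psi(T(P))\le C\Psi(P)$.*

(ii) *For $f\in L_2$, $\ \sum_{J\text{ interior}}|b_J(f)|^2\le C\|f\|^2$.*

(iii) *The sum of $v_J^2$ over the cells of any one level is at most $CH^2$.*

**PROOF OF LEMMA 6.3.** (i) The total length in question is at most $\sum_{I\in P}\min(|I|,C2^{-l})$. This gives the first assertion. Multiplying by $2^{l/2}$ and summing over $l$ gives the second.

(ii) Each coordinate of $b_J(f)$ is $\int f\psi_J$ for a step function $\psi_J$. This function is supported by $J^*$, is constant on the cells of the window, has mean zero, and is bounded by $C|J|^{-1/2}$. If $|I|\le|J|$, then $|\int\psi_I\psi_J|\le C(|I|/|J|)^{1/2}$, and the integral vanishes unless $I^*$ contains a jump of $\psi_J$. So each row of the Gram matrix has at most $C$ nonzero entries at each level, and these decrease geometrically with the difference of levels. The absolute row sums, and hence the norm of the Gram matrix, are at most $C$. This implies (ii).

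(iii) Between cut points $g^{(d-1)}$ is monotone. Repeated integration shows that $g$ has at most $d$ monotone pieces there. Thus $g$ has total variation at most $CH$, and the windows of one level have bounded overlap. □

**LEMMA 6.4.** *Let $J$ be interior.*

(i) *If $\nu$ has fewer than $d$ changes of sign on $J^*$, then $\sup_J|g-p_J|\le C|r_J|$. This applies to every nonsingular $J$.*

(ii) *If $J$ is singular, then $\int_J(g-p_J)^2\le C\sum_{I\subset J,\ I\text{ singular}}|b_I|^2$.*

**PROOF OF LEMMA 6.4.** (i) Put $f=g-p_J$ and let $x\in J$. If $d=1$, then $f$ is monotone on $J^*$, and $f(x)$ lies between its averages over $J-1$ and $J+1$.

Let $d\ge2$. For $1\le|j|\le d$, choose $z_j\in J+2j$ at which $f$ equals its average over that cell, so that $|f(z_j)|\le|r_J|$. Put $z_0=x$. The mutual distances of these points lie between $|J|$ and $(4d+1)|J|$. Consider the divided differences $[z_{i-d},\dots,z_i]f$ for $i=0,\dots,d$. All their coefficients have exact order $|J|^{-d}$, and the coefficient of $f(x)$ has sign $(-1)^i$. If $|f(x)|>C|r_J|$ with $C$ large, these $d+1$ numbers alternate strictly in sign. This contradicts (c).

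(ii) Let $I'$ be a child of an interior cell $I$. The averages of $p_I-p_{I'}$ over $I,\dots,I+d-1$ equal those of $g-p_{I'}$. Each of them is therefore the mean of two coordinates of $r_{I'}$. Hence
$$\sup_{I'}|p_I-p_{I'}|\le C|r_{I'}|. \tag{6.1}$$
For $x\in J\setminus Z$, let $I_x$ be the smallest singular cell containing $x$. Its child containing $x$ is not singular, so $\operatorname{dist}(I_x,Z)>2d|I_x|$, and (i) applies to $I_x$. All cells between $I_x$ and $J$ are singular. By (6.1) and the Schwarz inequality, summing over these cells,
$$|g(x)-p_J(x)|^2\le C\Big(\sum|I|^{-1/2}|b_I|\Big)^2\le C|I_x|^{-1/2}\sum|I|^{-1/2}|b_I|^2.$$
Now $|I_x|^{-1/2}\le C\operatorname{dist}(x,Z)^{-1/2}$, and the integral of the latter over any cell $I$ is at most $C|I|^{1/2}$. Integrating over $x$ gives (ii). □

For the next two proofs, fix a partition $P$ such that $u=g-g_P$ satisfies
$$\|u\|^2+\Psi(P)^2/n\le2K_n.$$

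**PROOF OF LEMMA 6.1.** The midpoint rule with $n_J$ points gives the average of $g$ over a cell of $J^*$ with error at most $v_J/n_J$. Hence, for a tested cell,
$$|\hat r_J-r_J|+\sup_J|\hat p_J-p_J|\le C(\zeta_Jn_J^{-1/2}+v_J/n_J), \tag{6.2}$$
where $C$ depends only on $d$, and $\zeta_J^2$ is chi-square with $4d+1$ degrees of freedom and independent of the past. For a leaf under rule 1, let $\zeta_J$ be the absolute error of its one observation.

*The error of a completed run.* Use (6.2), Lemma 6.4(i) and $|J|\le n_J^2/m^2$. The integrated squared error on a nonsingular tested leaf is then at most
$$Cm^{-2}\{n_J(1+\zeta_J^2)+v_J^2\}.$$
The same bound holds directly for a leaf under rule 1. For a singular tested leaf we must add $2\int_J(g-p_J)^2$. Such leaves are disjoint, and none of their subcells is in $F$. By Lemma 6.4(ii) the added terms total at most $CD(F)$.

Let $\hat m\le n$ be the last completed intensity. Let $W=\sum n_J\zeta_J^2$, summed over all batches actually taken in all runs. Over these batches $\sum n_J\le n$. Therefore $EW^2\le nE\sum n_J\zeta_J^4\le Cn^2$. By Lemma 6.3(iii), the $v_J^2$ contribute at most $CH^2\log n\le Cn$. Thus
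$$E\|\hat g-g\|^2\le CE\{(n+W)\hat m^{-2}\}+CD(F)\le Cn(E\hat m^{-4})^{1/2}+CD(F). \tag{6.3}$$

*The cost of a run.* Let $X_m$ be the number of observations that a run of intensity $m\le n$ would use if never interrupted. Call a cell with $|J|>m^{-2}$ *quiet* if
$$J\notin T(P)\cup F,\qquad |r_J|\le n_J^{-1/2},\qquad v_J\le n_J^{1/2},$$
and *loud* otherwise. By (6.2) we can fix $\tau_0$ so that a visited quiet cell is split with conditional probability at most $2^{-5}$.

The root is loud. A cell whose nearest loud proper ancestor is $h$ generations above it is visited with probability at most $2^{-5(h-1)}$. Minkowski's inequality gives
$$(EX_m^5)^{1/5}\le Cm\sum_{J\text{ loud}}|J|^{1/2}\Big(1+\sum_{h\ge1}2^{h/2}2^{1-h}\Big)\le Cm\sum_{J\text{ loud}}|J|^{1/2}.$$
The cells of $T(P)\cup F$ contribute at most $C\Psi(P)+\Psi(F)$ to the last sum. Those with $v_J^2>n_J$ contribute at most $CH^2(\log n)/m$, by Lemma 6.3(iii).

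For each remaining loud cell, $r_J(g)=r_J(u)$. Hence, for all $x\in J$,
$$(2m)^{-1/2}|J|^{-1/4}\le|r_J|\le C\,\mathcal Mu(x),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. The sum of $|J|^{-1/2}$ over such cells containing $x$ is at most a constant times its largest term, and so at most $Cm\{\mathcal Mu(x)\}^2$. On integrating over $x$, the maximal theorem shows that these cells contribute at most $Cm\|u\|^2$.

Put $\Gamma^2=\lambda^2+\Psi(F)^2$. For $m_0\le m\le n/\Gamma$ we obtain
$$\{E(X_{m_0}+X_{2m_0}+\dots+X_m)^5\}^{1/5}\le C(m\Gamma+m^2\Gamma^2/n+H^2\log^2n)\le Cm\Gamma.$$
The last step uses $H^2\log^2n\le Cn^{1/2}\le Cm_0$. By Markov's inequality $\Pr(\hat m<m)\le C(m\Gamma/n)^5$, and this bound is trivial for $m>n/\Gamma$. Summing over powers of two gives $E\hat m^{-4}\le C(\Gamma/n)^4$. The lemma now follows from (6.3). □

**PROOF OF LEMMA 6.2.** Put $e_Q=|\theta_Q|^2$ and $\Lambda^2=\lambda^2+H^2$. Let $Q_l(x)$ be the cell of level $l$ containing $x$. Sums over $Q$ are restricted to levels at most $L$.

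By Lemma 6.3(iii), $\|g-g_L\|^2\le CH^22^{-L}$. If $Q\notin T(P)$ and $J$ is near $Q$, then $b_J(g_L)=b_J(u+g_L-g)$. So Lemma 6.3(ii) gives
$$\sum_{Q\notin T(P)}e_Q\le C\Lambda^2. \tag{6.4}$$
We shall prove that
$$E\sum_Q(\hat e_Q-2e_Q)_+\le C \tag{6.5}$$
and that, for each fixed $a\in(0,1)$,
$$E\delta(a)\le C(\Lambda^2+L^{1/2}),\qquad\text{where }\ \delta(a)=\sum_{l\le L}(e_{Q_l(a)}-2\hat e_{Q_l(a)})_+. \tag{6.6}$$

Assume these for the moment. Compare $S$ in (3.2) with the part of $T(P)$ of level at most $L$. By Lemma 6.3(i), (6.4) and (6.5),
$$E\Big\{\Psi(S)^2+\sum_{Q\notin S}\hat e_Q\Big\}\le C\Lambda^2.$$
Also $\Psi(F)\le C\Psi(S)$. The singular cells of level above $L$ contribute at most $CH^2$ to $nD(F)$, since $|b_J|^2\le CH^2|J|$. A singular cell of level $l\le L$ outside $F$ is near $Q_l(a)$ for some $a\in Z$, and then $Q_l(a)\notin S$. Replacing $g$ by $g_L$ costs $CH^2$, by Lemma 6.3(ii). Hence
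$$nD(F)\le CH^2+C\sum_{a\in Z}\Big\{\delta(a)+2\sum_{Q\notin S}\hat e_Q\Big\},$$
and the lemma follows.

To prove (6.5) and (6.6), imagine that errors have been generated in advance for every stage and grid point. Then all the $z_Q^q$ are defined, and so are the families $A_q$ that would arise without abandonment. Different stages have independent errors.

Each $z_Q^q$ has bounded dimension and bounded covariance. For $Q$ of level $l$ and $\tau_2$ large,
$$E\big(2|z_Q^q|^2-\tau_2(l+1)\big)_+\le C4^{-l}.$$
Since $|\hat\theta_Q^{\,q}|^2\le2e_Q+2^{1-q}|z_Q^q|^2$, summing over $Q$ proves (6.5). Similarly, whenever the value from stage $q\in\{0,\bar q\}$ is available,
$$(e_Q-2\hat e_Q)_+\le2^{1-q}\{\tau_2(l+1)+|z_Q^q|^2\}. \tag{6.7}$$
Taking $q=0$ gives
$$\{E\delta(a)^2\}^{1/2}\le CL^2. \tag{6.8}$$
This proves (6.6) if $\Lambda>L$ or if $L$ is bounded. From now on $\Lambda\le L$ and $L$ is large.

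*The errors along a path.* Fix $x$ and $q$. Write $z_l=z_{Q_l(x)}^q$ and $Y_l=|z_l|^2-E|z_l|^2$. The joint covariance matrix of the $z_l$ is a principal submatrix of the Gram matrix in Lemma 6.3(ii), so it has norm at most $C$. Diagonalizing, we find
$$E\Big(\sum_{i<l\le j}Y_l\Big)^4\le C(j-i)^2. \tag{6.9}$$
Every range of levels is a union of dyadic blocks of levels, with at most two blocks of each length $2^h$. Therefore
$$\Big\{E\max_{i<j}\Big|\sum_{i<l\le j}Y_l\Big|^4\Big\}^{1/4}\le C\sum_{2^h\le L+1}(L2^{-h}\cdot4^h)^{1/4}\le CL^{1/2}. \tag{6.10}$$

*Abandonment is unlikely.* Call $x$ *exceptional* if $\sum_{l_0\le l\le L}e_{Q_l(x)}>2^{-\bar q}$. If $Q_{l_0}(x)\notin T(P)$, none of its subcells is in $T(P)$. By Lemma 6.3(i), (6.4) and Markov's inequality, the exceptional set has length at most
$$C2^{-l_0/2}\Lambda+C2^{\bar q-l_0}\Lambda^2\le CL^{-3}.$$
If $x$ is not exceptional, then for every $Q\in A_q$ containing $x$ the left side of (3.1) is at most
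$$1+2\Big(\sum_l|z_l|^2\Big)^{1/2}+\max_{i<j}\Big|\sum_{i<l\le j}Y_l\Big|.$$
By (6.10) this has mean at most $CL^{1/2}$, with $C$ depending only on $d$. Fix $\tau_1$ so that it exceeds $\tau_1L^{1/2}$ with probability at most $1/4$. Then $x$ is covered by $A_q$ with probability at most $4^{-q}$. Consequently $X=\sum_{q\le\bar q}2^q|A_q|$ satisfies $EX\le2+C/L\le3$.

Split $X$ into the contributions of the $2^{l_0}$ cells $Q$ of level $l_0$. Each is at most $4L^22^{-l_0}$ and depends only on the errors in $Q^\circ$. Each is thus independent of all but $C$ of the others, and
$$\operatorname{Var}X\le CL^42^{-l_0}\le CL^{-4}.$$
So abandonment has probability at most $CL^{-4}$. By (6.8) and the Schwarz inequality, it contributes at most $C$ to $E\delta(a)$.

*Little energy is discarded.* Fix $q<\bar q$ and condition on $A_q$. Let $\Delta_q$ be the sum of $2^qe_Q$ over the cells of $A_q\setminus A_{q+1}$ containing $a$. Let $U_j$ be the sum of $2^qe_Q$ over the cells of $A_q$ of level at most $j$ containing $a$.

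For $t\ge2\tau_1L^{1/2}$, let $j$ be the first level with $U_j\ge t$. If there is none, then $\Delta_q<t$. Otherwise $\Delta_q\ge t$ implies that $Q_j(a)$ was not flagged. The left side of (3.1) for this cell has mean $U_j$. Its deviation from the mean is a centered normal variable of variance at most $CU_j$, plus a sum of the form in (6.9). Hence
$$\Pr(\Delta_q\ge t\mid A_q)\le C\,\frac{U_j^2+L^2}{U_j^4}\le C(t^{-2}+L^2t^{-4}).$$
Integration gives $E\Delta_q\le CL^{1/2}$.

Finally, suppose that the stages are not abandoned. Each cell containing $a$ has level below $l_0$, or lies in some $A_q\setminus A_{q+1}$, or lies in $A_{\bar q}$. Apply (6.7) to the first and third kinds. The contribution of this event to $E\delta(a)$ is at most
$$Cl_0^2+\sum_q2^{-q}E\Delta_q+C2^{-\bar q}L^2\le CL^{1/2}.$$
This proves (6.6) and Lemma 6.2, and completes the proof of Theorem 3.1. □

**PROOF OF THEOREM 3.2.** It is enough to obtain the two terms separately. Let $\Pr_0$ refer to $g=0$. Any randomization is taken to be carried out at the start.

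*The term $H_0^2/n$.* Cut $[1/4,3/4)$ into $8n$ equal intervals. One of them is visited with $\Pr_0$-probability at most $1/8$. Let $g$ be $H_0$ times a B-spline whose knots span that interval. Then $g\in G(d,d)$, $R_n(g)\le C/n$ and $\|g\|^2\ge cH_0^2/n$. The laws under $0$ and $g$ agree on the event that the interval is not visited. So one of the two risks is at least $cH_0^2/n$.

*The term $(\log n)^{1/2}/n$.* By the preceding case we may assume that $n$ is large. In this proof let $L=\lfloor\log_4n\rfloor$, and put $w_j=4^{-j}$ for $1\le j\le L$.

For $a\in(0,1/2)$, let $T_a$ be the largest $t\le n$ such that, for every $j$, at most $32nw_j$ of $x_1,\dots,x_t$ lie in $[a,a+w_j]$. This is a stopping time, because $x_{t+1}$ is determined by the first $t$ observations. Apply the weak type maximal inequality, whose constant on the line is $2$, to the counting measure of the design. It shows that $\{a:T_a<n\}$ has length at most $1/16$. By Fubini's theorem we can fix $a$ with
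$$\Pr{}_0(T_a<n)\le1/8.$$

Put $\beta=w_L/d$, and let $N_j$ be the B-spline with knots
$$a,\ a+\beta,\ \dots,\ a+(d-1)\beta,\ a+w_j.$$
For $\xi\in\{0,1\}^L$ and $\gamma=1/6400$, put
$$\phi_j=\Big(\frac{\gamma}{nw_j}\Big)^{1/2}N_j,\qquad g_\xi=\sum_j\xi_j\phi_j.$$
By (b), $g_\xi^{(d)}$ has atoms at the $d$ common knots, followed by atoms all of one sign. Thus $g_\xi\in G(d,d)$, and clearly $0\le g_\xi\le1$. The knots define a partition with $\Psi\le d+3$, so $R_n(g_\xi)\le C/n$. Since the $\phi_j$ are nonnegative, (a) gives
$$\|g_\xi\|^2\ge\frac{\gamma|\xi|}{d^2n},\qquad\text{where } |\xi|=\sum_j\xi_j.$$

Let the $\xi_j$ be independent, each equal to one with probability $p=L^{-1/2}$. Let $\ell(f)$ be the likelihood ratio of $f$ to $0$ for the experiment stopped at $T_a$. Then $E_0\ell(f)=1$ and
$$\ell(f)\ell(f')=\ell(f+f')\exp\sum_{t\le T_a}f(x_t)f'(x_t).$$
By the definition of $T_a$,
$$\sum_{t\le T_a}\phi_i(x_t)\phi_j(x_t)\le\epsilon\,2^{-|i-j|},\qquad\epsilon=32\gamma=1/200.$$
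Let $\xi'$ be an independent copy of $\xi$. We use $\sum_i2^{-|i-j|}\le3$ and $e^x-1\le2x$ on $[0,1]$. Averaging first over $\xi$ and then over $\xi'$,
$$E_0\{E_\xi\ell(g_\xi)\}^2\le E\exp\Big(\epsilon\sum_{i,j}\xi_i\xi'_j2^{-|i-j|}\Big)\le E\exp(6\epsilon p|\xi'|)\le e^{12\epsilon Lp^2}<\frac{17}{16}.$$
Hence, in the stopped experiment, the mixture is within $1/8$ of $\Pr_0$ in total variation.

Put $\alpha^2=\gamma L^{1/2}/(8d^2n)$. If $\Pr_0(\|\hat g\|>\alpha)\ge1/2$, the risk at $0$ is at least $\alpha^2/2$. Otherwise the event $\{T_a=n,\ \|\hat g\|\le\alpha\}$, which belongs to the stopped experiment, has $\Pr_0$-probability at least $3/8$. Its probability under the mixture is then at least $1/4$. For large $n$, Chebyshev's inequality gives $|\xi|\ge L^{1/2}/2$, and so $\|g_\xi\|\ge2\alpha$, with probability at least $7/8$. The average risk over $\xi$ is therefore at least $\alpha^2/8$. □

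The remaining two theorems use Assouad's lemma in the following form.

**LEMMA 6.5.** *Let $\phi_1,\dots,\phi_k$ be bounded and vanish outside disjoint intervals. Put $g_\omega=g+\sum\omega_i\phi_i$ for $\omega\in\{0,1\}^k$. Let $\bar n_i$ be the expected number of observations in the $i$th interval, averaged over $\omega$. Then*
$$\max_\omega E_\omega\|\hat g-g_\omega\|^2\ge\frac18\sum_i\|\phi_i\|^2\Big(1-\frac12\bar n_i^{1/2}\sup|\phi_i|\Big)_+.$$

**PROOF OF LEMMA 6.5.** Pair the $\omega$ which differ only in coordinate $i$. The mean of their two risks on the $i$th interval is at least $\|\phi_i\|^2(1-\mathrm{TV})/8$, where TV is the total variation distance between their laws. The Kullback–Leibler divergence is $\frac12E_\omega\sum_t\phi_i(x_t)^2$. Apply Pinsker's inequality, average over $\omega$ using Jensen's inequality, and sum over $i$. □

**PROOF OF THEOREM 4.1.** If $\lambda$ is bounded by a constant, compare $g$ with $g+cn^{-1/2}$. So we may assume that $\lambda$ exceeds any prescribed constant. Put $\eta^2=\lambda/n$.

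Call $J$ *heavy* if the closure of $J^*$ lies in $(0,1)\setminus Z$ and
$$|\nu|(J)\ge\eta|J|^{3/4-d}.$$
For such a cell, take the $d$th difference of $g$ at equally spaced points spanning $J^*$. By (c), or directly if $d=1$, it gives $|\nu|(J)|J|^{d-1}\le CH$. Thus
$$\eta|J|^{-1/4}\le CH, \tag{6.11}$$
and there are only finitely many heavy cells.

Go through the heavy cells in order of increasing length. Retain a cell if its concentric triple is disjoint from the triples of those already retained. Let $P$ be the partition whose interior breakpoints are $Z$ and the left endpoints of the retained cells. Every heavy $J$ is within $3|J|$ of a breakpoint, and so belongs to $T(P)$.

If $J\notin T(P)$, then $|\nu|(J)<\eta|J|^{3/4-d}$. Taylor's formula then gives a polynomial whose integrated squared error on $J$ is at most $\eta^2|J|^{1/2}$. Partition $[0,1)$ into the maximal cells outside $T(P)$ of level at most $l$, together with the cells of level $l$ in $T(P)$. Letting $l\to\infty$ and using Lemma 6.3(i), we get
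$$K_n\le C\{\eta^2\Psi(P)+\Psi(P)^2/n\}.$$
That is, $\lambda^2\le C\{\lambda\Psi(P)+\Psi(P)^2\}$, whence $\Psi(P)\ge c\lambda$.

Since $\lambda$ is large, some component of $(0,1)\setminus Z$ contains retained cells $J_1,\dots,J_k$ with left endpoints $a_1<\dots<a_k$ such that $k>d$ and $\sum(a_{j+1}-a_j)^{1/2}\ge c\lambda$. Put $w_i=a_{i+d}-a_i$. Restrict $i$ to a residue class modulo $d+1$ for which
$$\Sigma=\sum_iw_i^{1/2}\ge c\lambda.$$

Let $\bar N_i$ be the mean of the B-spline with independent random knots $t_i,\dots,t_{i+d}$, where $t_j$ has the law of $|\nu|$ restricted to $J_j$ and normalized. The $\bar N_i$ vanish outside disjoint intervals. Because the triples are disjoint,
$$w_i/2\le t_{i+d}-t_i\le2w_i,\qquad|J_j|\le w_i,\qquad|t_j-t_l|\ge|J_j|\quad(l\ne j).$$
By (a), $0\le\bar N_i\le1$ and $\|\bar N_i\|^2\asymp w_i$.

In (b), one factor of the denominator is at least $(t_{i+d}-t_i)/2$. So the atom at $t_j$ has modulus at most $C|J_j|^{1-d}$. Therefore, as measures on $J_j$,
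$$|\bar N_i^{(d)}|\le C|J_j|^{1-d}\frac{|\nu|}{|\nu|(J_j)}\le C\eta^{-1}w_i^{1/4}|\nu|,$$
and $\bar N_i^{(d)}$ vanishes off $J_i\cup\dots\cup J_{i+d}$.

Take $\phi_i=\gamma w_i^{-1/4}\bar N_i$ with $\gamma^2=\epsilon K_n/\Sigma$, so that $\gamma^2\le C\epsilon\eta^2$. For a small constant $\epsilon$ we have
$$|\phi_i^{(d)}|\le|\nu|,\qquad\sup|\phi_i|\le H,\qquad\sum\|\phi_i\|^2\le R_n(g),\qquad n\gamma^2\le\Sigma,$$
where the second inequality uses (6.11). The first three inequalities show that every $g_\omega$ lies in $U_n(g)$. Since $\sum\bar n_i\le n$, Lemma 6.5 and the Schwarz inequality bound the largest risk below by
$$c\gamma^2\Big\{\Sigma-\frac\gamma2(n\Sigma)^{1/2}\Big\}\ge\frac c2\gamma^2\Sigma=\frac{c\epsilon}2K_n.$$
Lemma 2.1 completes the proof. □

**PROOF OF THEOREM 4.2.** We may take $n$ large. Put $w=n^{-1/(4d-1)}$. Some interval $I\subset(0,1)$ of length $w$ contains at most $Cnw$ design points. Let $g$ vanish to the left of $I$, with $g^{(d)}=1/(2w)$ on $I$ and $g^{(d)}=0$ elsewhere.

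Divide $I$ into $k=\lceil(nw^{2d-1})^{1/(2d+1)}\rceil$ equal parts. On each part put a rescaled copy $\phi_i$ of a fixed smooth nonnegative bump, with height $A=\epsilon w^{d-1}k^{-d}$. For small $\epsilon$, every $g_\omega$ satisfies $|g_\omega|\le1$ and $0\le g_\omega^{(d)}\le1/w$, so $g_\omega\in G(d,0)$. Dividing $I$ into $\lceil1/w\rceil$ equal parts shows that
$$R_n(g_\omega)\le C(w^{4d-1}+1/n)\le C/n.$$
On the other hand $A^2nw/k\le\epsilon^2$. For small $\epsilon$, Lemma 6.5 therefore gives a risk of at least $cA^2w\ge ck/n$ at some $g_\omega$. Since $k\ge n^{2d/\{(2d+1)(4d-1)\}}$, the theorem follows. □
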